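# Exact Size and Sharp Minimax Power in Testing for Stable Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal has a stable interval if it stays inside a tolerance band for a prescribed duration $\delta$. The available tests for this property in non-stationary time series come with a conservative level bound and with consistency against fixed alternatives. We determine the exact detection boundary of the problem and construct a test that attains it. For $0<\delta<1$, the least favorable distribution function of our statistic over a Hölder ball converges to $\Phi^J$, where $J=2\lceil1/\delta\rceil-2$. No condition on the geometry of the signal is needed. The test detects all stable intervals with a margin that is optimal in rate, in leading constant and in its second-order term. This holds for every smoothness $\beta\ge1$, for the mean and its derivatives, and under dependent errors with time-varying long-run variance. At this margin, the power of the earlier Gumbel test tends to zero. We also obtain sharp boundaries for vanishing durations.

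## 1 Introduction

A furnace can be used once its temperature has settled, and a patient can be transferred once the vital signs have stayed in range for long enough. In both situations the record as a whole is far from constant. What has to be established from noisy data is that one sufficiently long part of it is well behaved.

Heinrichs (2026a) formalized this question in the model
$$X_{i,n}=\mu(i/n)+\varepsilon_{i,n},\qquad i=1,\dots,n,$$
with a smooth mean $\mu$ and locally stationary errors. For a signal $d$, such as $\mu$ or $\mu'$, a duration $\delta$ and a tolerance $\Delta>0$, let
$$d_\infty=\inf_{t\in[0,1-\delta]}\ \sup_{s\in[t,t+\delta]}|d(s)|.$$
The hypotheses are $H_0:d_\infty\ge\Delta$ and $H_1:d_\infty<\Delta$. The main theorem of that paper concerns a standardized plug-in statistic $\tilde T_n$ and states that
$$\liminf_{n\to\infty}\mathbb P\big(\tilde T_n(d_\infty)\le x\big)\ge\exp(-e^{-x}).\tag{1}$$
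It is proved for a fixed $\mu$ with Lipschitz second derivative, under conditions on the extremal set, the position of the optimal windows and the variance profile.

The closest later result is due to Heinrichs (2026b), who studies a sequential version. He observes that at most $2\lceil1/\delta\rceil$ points with $|d|\ge\Delta$ meet all unstable windows. This yields a bounded Bonferroni critical value and removes the geometric conditions. Both papers undersmooth, bound the level from above and prove consistency against fixed alternatives. This leaves open how close to the tolerance a stable interval can be detected, and whether a better test exists.

We answer both questions. First, we construct a statistic $T_n$ for which (1) is replaced by the identity
$$\lim_{n\to\infty}\ \inf_\mu\ \mathbb P_\mu\big(T_n(d_\infty)\le x\big)=\Phi(x)^{J},\qquad J=2\lceil1/\delta\rceil-2,$$
where $0<\delta<1$, $\Phi$ is the standard normal distribution function, and $\mu$ ranges over a Hölder ball. Second, rejecting when $T_n(\Delta)>x$ has power tending to one, uniformly over signals that satisfy
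$$|d(s)|\le\Delta-\rho_n(s)\,(1+qy/a_n)$$
on some window, for any fixed $y>x$. Here $q$ depends on the smoothness, $a_n\asymp\sqrt{\log n}$, and $\rho_n(s)$ is a specified multiple of $(\sigma^2(s)\log n/n)^{q/2}$, with $\sigma^2$ the local long-run variance. Third, under Gaussian errors no test of the same size achieves this for any $y<x$. Hence even the number $J$ is a feature of the problem and not of our method. We also show that for $\delta>0$ the left-hand side of (1) is always one, and that the tests of both earlier papers miss the optimal rate.

Several tools are borrowed. The covering argument is that of Heinrichs (2026b, Lemma 3), with a sharper count. Deriving a kernel from the closest pair of two convex classes, and correcting for its worst-case bias, follows Donoho (1994), Cai and Low (2004) and Armstrong and Kolesár (2018). Exact constants for sup-norm estimation, for the maximum of a signal and for signal detection go back to Korostelev (1993), Lepski (1993) and Lepski and Tsybakov (2000). The limit of the likelihood ratio for one of many orthogonal signals is classical (Burnashev and Begmatov, 1990; Ingster and Suslina, 2003). The new technical steps are a quantitative localization of a one-sided extremal problem, a screening of the window ends, and a product lower bound adapted to the inf-sup structure.

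Section 2 sets up the model and the estimators. Section 3 contains the test and its optimality, Section 4 treats short durations, and Section 5 gives the proofs.

## 2 Signal Classes and Estimation

### 2.1 Smoothness and Errors

Fix $\beta\ge1$ and an integer $0\le k<\beta$, and let $d=\mu^{(k)}$. The setting of Heinrichs (2026a) is $\beta=3$ and $k\in\{0,1\}$. Put
$$\ell=\lceil\beta\rceil-1,\qquad\theta=\beta-\ell,\qquad\gamma=\beta-k,\qquad q=\frac{2\gamma}{2\beta+1}.$$
Let $[f]_\beta$ be the Hölder constant of $f^{(\ell)}$ for the exponent $\theta$. The seminorm $[\cdot]_\gamma$ is defined likewise, so that $[f]_\beta=[f^{(k)}]_\gamma$. For a fixed $R>\Delta$, which the test does not use, let
$$\mathcal H_n=\{\mu:[0,1]\to\mathbb R\ :\ [\mu]_\beta\le L,\ \|\mu\|_\infty\le R\}.$$
The bound $L$ may be constant, or a sequence bounded away from zero with $L=O(\log n)$. If no bound is known, $L=\log\log n$ covers every fixed $\mu$ with $[\mu]_\beta<\infty$. A *window* is an interval $[t,t+\delta]\subset[0,1]$.

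**Assumption 1.** *The law of the errors does not depend on $\mu$. There are a Lipschitz function $\sigma:[0,1]\to(0,\infty)$, a number $0<\zeta<\beta/(2\beta+1)$ and, on a suitable probability space, independent standard normal variables $V_i$ such that*
$$\max_{j\le n}\Big|\sum_{i\le j}\big(\varepsilon_{i,n}-\sigma(i/n)V_i\big)\Big|=O_{\mathbb P}(n^\zeta).$$

The earlier proofs rest on such a coupling as well. The Gaussian approximation behind (1) is taken from Bücher et al. (2021), who use the rate $n^{1/4}\log^2n$. For $\beta=3$, Assumptions 1 and 4 of Heinrichs (2026b) imply our assumption.

For a primitive condition, let $\varepsilon_{i,n}=H(i/n,\mathcal F_i)$ be centered and locally stationary, with bounded fourth moments, an $L^2$-Lipschitz filter and $L^4$ physical dependence coefficients of order $i^{-3}$. Suppose that the long-run variance $\sigma^2$ is positive and Lipschitz. Theorem 3.1 of Mies and Steland (2023) then gives the coupling with rate $n^{2/5}\sqrt{\log n}$, which suffices for all $\beta>2$.

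### 2.2 A One-sided Extremal Problem

Call a pair of functions $(f,g)$ on $[-A,A]$ *admissible* if
$$[f]_\beta\le1,\qquad[g]_\beta\le1,\qquad f^{(k)}(0)\ge1,\qquad g^{(k)}\le0\ \text{ everywhere}.$$
In local coordinates, $f$ is a mean whose signal reaches the tolerance and $g$ is one that keeps a margin. Let $\omega_A$ be the infimum of $\|f-g\|_2$ over admissible pairs. Let $\omega$ be the corresponding infimum for pairs on $\mathbb R$. It depends only on $\beta$ and $k$.

**Proposition 1 (Compactly supported extremal pairs).** *We have $0<\omega_1\le\omega_A\le\omega<\infty$ for $A\ge1$. There is a constant $C$ such that, for all large $A$, there are functions $G\le0$ and $\psi$ on $\mathbb R$ that vanish outside $[-A^C,A^C]$ and satisfy*
$$[G]_\gamma\le1,\qquad[G+\psi^{(k)}]_\gamma\le1,\qquad G(0)+\psi^{(k)}(0)\ge1,$$
$$\omega\le\|\psi\|_2\le\omega_A+CA^{-\theta/4}.$$

The differences $f-g$ of admissible pairs form a convex subset of $L^2[-A,A]$. Let $\psi_A$ be the element of minimal norm in its closure, extended by zero. Define
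$$\nu_A=\int\psi_A(x)\frac{x^k}{k!}\,dx,\qquad K=\frac{\psi_A}{\nu_A},\qquad q_A=\frac{\omega_A^2}{\nu_A},$$
and the two bias constants
$$B_0=\sup_{[f]_\beta\le1}\big\{f^{(k)}(0)-\langle K,f\rangle\big\},\qquad B_1=\sup_{[g]_\beta\le1}\big\{\langle K,g\rangle-\max_{[-A,A]}g^{(k)}\big\}.$$

**Proposition 2 (The optimal kernel).** *The kernel $K$ is bounded and Lipschitz on $[-A,A]$, uniformly in $A\ge1$. It satisfies $\int K(x)x^j\,dx=k!\,\mathbf 1\{j=k\}$ for $0\le j\le\ell$, and*
$$\|K\|_2=q_A/\omega_A,\qquad B_0,B_1\ge0,\qquad B_0+B_1+q_A\le1.\tag{2}$$
*Moreover, $q_A\to q$ as $A\to\infty$.*

From now on $A=(\log n)^{4/\theta}$, so that $\omega/\omega_A=1+O(1/\log n)$.

### 2.3 Estimation of the Long-run Variance and the Signal

We use a higher-order variant of the block-difference estimator of Dette and Wu (2019). Let $m_n=\lfloor n^\nu\rfloor$ with $2\zeta<\nu<2\beta/(2\beta+1)$. Split the sample into disjoint groups of $\ell+2$ consecutive blocks of length $m_n$. Let $D_j$ be the difference of order $\ell+1$ of the block sums in group $j$, divided by $\{m_n\binom{2\ell+2}{\ell+1}\}^{1/2}$. Let $\hat\sigma_n(s)$ be the root mean square of the $D_j$ over the $\lceil\sqrt{n/m_n}\rceil$ groups closest to $s$, truncated to $[1/\log n,\log n]$.

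**Proposition 3 (Variance estimation).** *Under Assumption 1, $\|\hat\sigma_n-\sigma\|_\infty=O_{\mathbb P}(n^{-\kappa})$ for some $\kappa>0$, uniformly over $\mathcal H_n$.*

Define
$$a_n=\sqrt{\frac{2\log n}{2\beta+1}},\qquad b_n=(L^2n)^{-1/(2\beta+1)},\qquad h_n(s)=b_n\Big(\frac{\sigma(s)a_n}{\omega}\Big)^{2/(2\beta+1)},$$
$$\rho_n(s)=Lh_n(s)^\gamma=L^{1-q}\Big(\frac{2\sigma^2(s)\log n}{(2\beta+1)\,\omega^2\,n}\Big)^{q/2},\qquad\tau_n(s)=\frac{q\,\rho_n(s)}{a_n}.$$
The function $\rho_n$ will be the detection boundary. For example, if $\beta=1$ and $k=0$, then $f=(1-|x|)_+$ and $g=0$ are extremal, $\omega^2=2/3$ and $\rho_n(s)=(L\sigma^2(s)\log n/n)^{1/3}$. Replacing $\sigma$ by $\hat\sigma_n$ gives $\hat h_n$, $\hat\rho_n$ and $\hat\tau_n$. We also need
$$v_n=Lb_n^\gamma,\qquad\eta_n=v_n\log\log n,\qquad w_n=Ab_n\log^2n,\qquad\mathcal I_n=[w_n,1-w_n].$$
Note that $\eta_n=o(\rho_n)$ and $A\hat h_n=o(w_n)$, uniformly in $s$.

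Write $X(u)=X_{\lceil nu\rceil,n}$. The main estimator is
$$\hat d_n(s)=\hat h_n(s)^{-k}\int K(x)\,X\big(s+\hat h_n(s)x\big)\,dx,\qquad s\in\mathcal I_n.$$
A second estimator is used for screening. Let $Q$ be the polynomial of degree at most $\ell$ with $\int_0^1Q(x)x^j\,dx=k!\,\mathbf 1\{j=k\}$ for $0\le j\le\ell$. With $b=b_n$ for $s\le1/2$ and $b=-b_n$ otherwise, set
$$\check d_n(s)=b^{-k}\int_0^1Q(x)\,X(s+bx)\,dx,\qquad s\in[0,1].$$

## 3 The Stable-interval Test and its Optimality

In this section $\delta\in(0,1]$ is fixed. Let $J=2\lceil1/\delta\rceil-2$ if $\delta<1$, and $J=1$ if $\delta=1$.

### 3.1 The Test

For a boundary value $c$, the set of *doubtful* points is
$$\mathcal S_n(c)=\{s\in[0,1]:|\check d_n(s)|>c-\eta_n\}.$$
The *core* of a window $[t,t+\delta]$ is $[t+w_n,t+\delta-w_n]$. A window is *eligible* if all its doubtful points lie in its core. Define
$$T_n(c)=\sup_{I\text{ eligible}}\ \inf_{s\in I\cap\mathcal S_n(c)}\frac{c-|\hat d_n(s)|-B_0\hat\rho_n(s)}{\hat\tau_n(s)},$$
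with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. The statistic is nondecreasing in $c$.

Screening serves two purposes. The kernel $K$ is applied only where its support lies inside the window, so that the one-sided bias bound $B_1$ is available. In addition, the points that can cause a false rejection are far enough apart for their errors to be asymptotically independent.

**Theorem 1 (Exact least favorable law).** *Under Assumption 1, for every $x\in\mathbb R$,*
$$\lim_{n\to\infty}\ \inf_{\mu\in\mathcal H_n}\mathbb P_\mu\big(T_n(d_\infty)\le x\big)=\lim_{n\to\infty}\ \inf_{\mu\in\mathcal H_n:\,d_\infty\ge\Delta}\mathbb P_\mu\big(T_n(\Delta)\le x\big)=\Phi(x)^J.$$

For $\alpha\in(0,1)$, we therefore reject $H_0$ if
$$T_n(\Delta)>x_\alpha:=\Phi^{-1}\big((1-\alpha)^{1/J}\big).\tag{3}$$
Exactness refers to the size, that is, to the supremum over the null hypothesis. At an individual $\mu$ the rejection probability may be smaller.

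### 3.2 The Detection Boundary

Let $\mathcal A_n(c,z)$ be the set of all $\mu\in\mathcal H_n$ such that $|d(s)|\le c-z\rho_n(s)$ for all $s$ in some window. For constant $\sigma$, this simply means $d_\infty\le c-z\rho_n$. Put $z_n(y)=1+qy/a_n$, so that $z_n(y)\rho_n=\rho_n+y\tau_n$.

**Theorem 2 (Local power).** *Let Assumption 1 hold.*

1. *For all $x<y$, we have $\mathbb P_\mu(T_n(c)>x)\to1$, uniformly in $c$ and $\mu\in\mathcal A_n(c,z_n(y))$.*
2. *Let $\mu$ be fixed and belong to $\mathcal H_n$ for large $n$. Suppose that $|d(s)|\le d_\infty-c_0\operatorname{dist}(s,F)^\gamma$ on some window, for a finite set $F\neq\emptyset$ and some $c_0>0$. Then $\mathbb P_\mu(T_n(d_\infty+2\eta_n)=\infty)\to1$.*

Part 2 shows that at isolated contacts the same test replaces the power of $\log n$ in $\rho_n$ by $\log\log n$. In the worst case, however, part 1 cannot be improved. For a possibly randomized test $\varphi$, define
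$$e_0(\varphi)=\sup_{\mu\in\mathcal H_n:\,d_\infty\ge\Delta}\mathbb E_\mu\varphi,\qquad e_1(\varphi,z)=\sup_{\mu\in\mathcal A_n(\Delta,z)}\mathbb E_\mu(1-\varphi),$$
and the minimax risk $\mathcal R_n(z)=\inf_\varphi\{e_0(\varphi)+e_1(\varphi,z)\}$. By *Gaussian errors* we mean $\varepsilon_{i,n}=\sigma(i/n)V_i$, where $\sigma$ is any positive Lipschitz function and may be known to the test.

**Theorem 3 (Lower bound for all tests).** *Under Gaussian errors, every sequence of tests $\varphi_n$ satisfies, for all $y\in\mathbb R$ and $j=1,\dots,J$,*
$$\liminf_{n\to\infty}\big\{e_0(\varphi_n)+j\,\Phi(-y)\,e_1(\varphi_n,z_n(y))\big\}\ge1-\Phi(y)^j.$$

**Corollary 1 (Second-order minimax optimality).** *Under Assumption 1, the size of the test (3) converges to $\alpha$. For every $y>x_\alpha$, its power tends to one uniformly over $\mathcal A_n(\Delta,z_n(y))$. Under Gaussian errors, the following statements hold in addition.*

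1. *For $y<x_\alpha$, no sequence of tests with $\limsup e_0(\varphi_n)\le\alpha$ has power tending to one uniformly over $\mathcal A_n(\Delta,z_n(y))$.*
2. *$\mathcal R_n(z)\to1$ for $0<z<1$, and $\mathcal R_n(z)\to0$ for $z>1$.*
3. *If $J\Phi(-y)\le1$, then $\mathcal R_n(z_n(y))\to1-\Phi(y)^J$.*

The condition in part 3 holds whenever $1-\Phi(y)^J\le1-1/e$. We do not determine the limiting risk when it fails. All results are asymptotic, and $A$, $w_n$ and $\eta_n$ have not been tuned for finite samples.

**Remark 1 (Reference levels).** For $d=\mu-g$ with a known reference $g$, apply the procedure with $k=0$ to $X_{i,n}-g(i/n)$ and impose the smoothness condition on $d$. Theorems 1 and 2 remain true if $g$ is replaced by an estimator with uniform error $O_{\mathbb P}(v_nn^{-\kappa})$ for some $\kappa>0$, such as a root-$n$ consistent one. Indeed, this changes each $D_j$ by a polynomially small amount, and its effect on $\hat d_n$ and $\check d_n$ is absorbed in Lemma 1(a) below.

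### 3.3 Comparison with the Plug-in Tests

Let $\beta=3$, $k\in\{0,1\}$ and $0<\delta<1$. Fix $\mu$, belonging to $\mathcal H_n$ for large $n$, and consider the tolerances $\Delta_n=d_\infty+z\|\rho_n\|_\infty$ for a constant $z>1$. By Theorem 2, our test rejects the false hypothesis $d_\infty\ge\Delta_n$ with probability tending to one. This includes the choice $L=\log\log n$, which needs no prior bound.

**Proposition 4 (The earlier tests at the detection boundary).**

1. *Under the assumptions of Theorem 1 of Heinrichs (2026a), $\tilde T_n(\Delta_n)\to-\infty$ and $\tilde T_n(d_\infty)\to-\infty$ in probability. Thus the power of the Gumbel test tends to zero, and the left-hand side of (1) equals one.*
2. *Under Assumptions 1–4 of Heinrichs (2026b), let $d$ be a positive constant. With probability tending to one, the estimator of that paper exceeds $\Delta_n$ in absolute value somewhere in every window on which it is defined. Hence no nonnegative critical value certifies a window.*

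## 4 Short Durations

The remaining case of Heinrichs (2026a) is $\delta=0$. The constraint on the signal is then global under the null hypothesis and pointwise under the alternative. The same extremal problem appears, with the roles of $f$ and $g$ exchanged.

**Theorem 4 (Duration zero).** *Let $\delta=0$. Under Gaussian errors, $\mathcal R_n(z_n(y))\to1-\Phi(y)$ for every $y\in\mathbb R$.*

So the leading term $\rho_n$ is the same for $\delta=0$ and for fixed $\delta>0$. Durations in between are strictly harder.

**Theorem 5 (Polynomially short durations).** *Let $\delta=n^{-\vartheta/(2\beta+1)}$ with $0<\vartheta<1$, and put*
$$z_*=\big(\sqrt\vartheta+\sqrt{1-\vartheta}\big)^q.$$
*Under Gaussian errors, $\mathcal R_n(z)\to1$ for $0<z<z_*$. If $\gamma>2$, then $\mathcal R_n(z)\to0$ for $z>z_*$.*

The upper bounds in both theorems hold under Assumption 1. The condition $\gamma>2$ covers the level case with $\beta=3$. For $\gamma\le2$, Theorem 5 gives only the lower bound. The two square roots account for the number of windows and for the number of bandwidths within one window. A sum of this form is familiar from exact support recovery (Butucea et al., 2018).

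## 5 Proofs

The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line and do not depend on $n$, $A$ or $\mu$. Stochastic orders are uniform over $\mathcal H_n$.

On every interval of length at least one, Taylor's formula and the equivalence of norms on polynomials give
$$\max_{j\le\ell}\|f^{(j)}\|_\infty+\operatorname{Lip}(f)\le C\big(\|f\|_2+[f]_\beta\big).\tag{4}$$
We also use that a function bounded by $M$ with Lipschitz constant $M/t$ has $\theta$-Hölder constant at most $2Mt^{-\theta}$.

### 5.1 Proofs of Section 2

**Proof of Proposition 1.** Restricting pairs gives $\omega_1\le\omega_A\le\omega$. Taking $g=0$ and a dilated smooth bump $f$ gives $\omega<\infty$. If $\omega_1=0$, then (4) and the Arzelà–Ascoli theorem would yield admissible pairs with $(f-g)^{(k)}(0)\to0$. This is impossible, because $(f-g)^{(k)}(0)\ge1$.

Let $\epsilon=A^{-\theta/4}$, $A_1=A^{1/4}$ and $r=\ell-k$. Choose an admissible pair $(f_0,g_0)$ on $[-A,A]$ such that $\psi_0=f_0-g_0$ has norm at most $\omega_A+\epsilon$. By (4), the derivatives of $\psi_0$ up to order $\ell$ are bounded by $C$. Let $\chi$ be smooth with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$, and write $\chi_t=\chi(\cdot/t)$.

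*Step 1: truncating the difference.* Put $\psi=\chi_{A_1}\psi_0$, so that $\|\psi\|_2\le\omega_A+\epsilon$. Then
$$(g_0+\psi)^{(\ell)}=\chi_{A_1}f_0^{(\ell)}+(1-\chi_{A_1})g_0^{(\ell)}+\sum_{j=1}^\ell\binom\ell j\chi_{A_1}^{(j)}\psi_0^{(\ell-j)}.$$
Between $x$ and $x'$, the first two terms together change by at most $|x-x'|^\theta+C|\chi_{A_1}(x)-\chi_{A_1}(x')|$. The sum is bounded by $C/A_1$ and has Lipschitz constant at most $C/A_1$. Hence $[g_0+\psi]_\beta\le1+C\epsilon$ and $[\psi]_\beta\le2+C\epsilon$.

Write $\Psi=\psi^{(k)}$ and $G_0=g_0^{(k)}$. From $G_0(0)\le0$ and $G_0(0)+\Psi(0)\ge1$ we get $\Psi(0)\ge1$ and $|G_0(0)|\le C$.

*Step 2: extension to the line.* We construct $G_1\le0$ on $\mathbb R$ with $G_1(0)+\Psi(0)\ge1$, such that both $F=G_1$ and $F=G_1+\Psi$ satisfy
$$[F]_\gamma\le1+C\epsilon,\qquad|F^{(j)}(x)|\le CA(1+|x|)^{r-j}\quad(0\le j\le r).\tag{5}$$

If $r=0$, extend $G_0$ continuously by constants.

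If $r=1$, Taylor's formula and $G_0(\pm1)\le0$ give $|G_0'(0)|\le C$. Therefore $|G_0(\pm A_1)|\le CA_1^2$ and $|G_0'|\le CA$. Since $G_0(\pm A)\le0$, the mean value theorem provides $x_+\in[A_1,A]$ and $x_-\in[-A,-A_1]$ with
$$\pm G_0'(x_\pm)\le CA_1^2/(A-A_1)\le C\epsilon.$$
Extend $G_0$ from $[x_-,x_+]$ by its tangents at the endpoints. This composes $G_0'$ and $G_0'+\Psi'$ with the projection onto $[x_-,x_+]$, so their Hölder constants do not increase. The extension is at most $C\epsilon(|x|-1)_+$. Subtracting $C\epsilon(\sqrt{1+x^2}-1)$ gives $G_1$.

If $r\ge2$, quadratic polynomials have seminorm zero, and we take
$$G_1(x)=-\tfrac12\big\{\Psi(x)-\Psi(0)-\Psi'(0)x\big\}-\tfrac14\|\Psi''\|_\infty x^2.$$
Then $G_1\le0=G_1(0)$, and both seminorms in (5) equal $[\psi]_\beta/2$.

*Step 3: compact support.* Let $A_2=A^{2/\theta}$ and $G=\chi_{A_2}G_1$. Then $G+\Psi=\chi_{A_2}(G_1+\Psi)$. For $F$ as in (5), the function $\chi_{A_2}F^{(r)}$ has Hölder constant at most $[F]_\gamma+CAA_2^{-\theta}$. The other terms in the Leibniz formula for $(\chi_{A_2}F)^{(r)}$ are bounded by $CA$ and have Lipschitz constant at most $CA/A_2$. Since $AA_2^{-\theta}\le\epsilon$, both $[G]_\gamma$ and $[G+\Psi]_\gamma$ are at most $1+C\epsilon$.

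Finally, replace $G$ and $\psi$ by $G(\cdot/t)$ and $t^k\psi(\cdot/t)$, where $t^\gamma=1+C\epsilon$. The seminorms become at most one, and $\|\psi\|_2$ grows by a factor $1+O(\epsilon)$. If $g$ is a $k$-fold primitive of $G$, then $(g+\psi,g)$ is admissible on $\mathbb R$. Hence $\omega\le\|\psi\|_2$. ∎

**Proof of Proposition 2.** The projection theorem gives $\langle\psi_A,f-g\rangle\ge\omega_A^2$ for every admissible pair. The pair $(x^k/k!,0)$ shows that $\nu_A\ge\omega_A^2$. Thus $0<q_A\le1$ and
$$\langle K,f-g\rangle\ge q_A.\tag{6}$$
By (4), $\psi_A$ is a limit of uniformly bounded and uniformly Lipschitz functions, which proves the regularity of $K$. For $j\le\ell$ with $j\ne k$, adding any multiple of $x^j$ to $f$ preserves admissibility. So (6) forces $\langle K,x^j\rangle=0$. The $k$-th moment and the norm follow from the definitions.

The zero function shows that $B_0,B_1\ge0$. If $[f]_\beta,[g]_\beta\le1$, then the pair
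$$f+\big(1-f^{(k)}(0)\big)x^k/k!,\qquad g-\big(\max g^{(k)}\big)x^k/k!$$
is admissible. Inserting it into (6) and taking suprema proves (2).

Next let $(f,g)$ be admissible on $\mathbb R$, and put $f_t=t^\beta f(\cdot/t)$ and $g_t=t^\beta g(\cdot/t)$ for $t>0$. By (2) and the Cauchy–Schwarz inequality,
$$t^\gamma-1+q_A\le t^\gamma-B_0-B_1\le\langle K,f_t-g_t\rangle\le\frac{q_A}{\omega_A}\,t^{\beta+1/2}\|f-g\|_2.$$
Take the infimum over pairs and use $\omega_A\to\omega$. Every limit point $q_*$ of $q_A$ then satisfies $t^\gamma-1\le q_*(t^{\beta+1/2}-1)$ for all $t>0$. Equality holds at $t=1$, so the derivatives agree there. This gives $q_*=q$. ∎

**Proof of Proposition 3.** The differences annihilate polynomials of degree $\ell$. Hence the mean contributes $O(Lm_n^{1/2}(m_n/n)^\beta)=O(n^{-\kappa})$ to each $D_j$. Replacing the errors by $\sigma(i/n)V_i$ changes the $D_j$ by $O_{\mathbb P}(n^\zeta m_n^{-1/2})=O_{\mathbb P}(n^{-\kappa})$, uniformly in $j$.

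The remaining variables are independent and centered normal. Those entering $\hat\sigma_n(s)$ have variance $\sigma^2(s)+O(\sqrt{m_n/n})$. Each average has at least $n^\kappa$ terms, and there are at most $n$ different averages. Bernstein's inequality and a union bound finish the proof. ∎

### 5.2 Proofs of Section 3

Let $d_n^*$ and $\check d_n^*$ be the two estimators computed from the Gaussian data $\mu(i/n)+\sigma(i/n)V_i$, with $\sigma$ in place of $\hat\sigma_n$. For $s\in\mathcal I_n$, put
$$d_n^\circ(s)=h_n(s)^{-k}\int K(x)\mu\big(s+h_n(s)x\big)\,dx,\qquad\tau_n^*(s)=\frac{\sigma(s)\|K\|_2}{\sqrt{nh_n(s)^{2k+1}}}=\frac{\omega}{\omega_A}\,\frac{q_A\rho_n(s)}{a_n}.$$
Since $\omega/\omega_A=1+o(1/a_n)$ and $q_A\to q$,
$$\tau_n^*/\tau_n\to1,\qquad a_n\tau_n^*=q_A\rho_n+o(\tau_n).\tag{7}$$
Applying the definitions of $B_0$ and $B_1$ to $x\mapsto\pm\mu(s+hx)/(Lh^\beta)$, with $h=h_n(s)$, gives
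$$|d_n^\circ(s)-d(s)|\le B_0\rho_n(s),\qquad\pm d_n^\circ(s)\le\max_{|u-s|\le w_n}\{\pm d(u)\}+B_1\rho_n(s).\tag{8}$$

**Lemma 1.** *Let Assumption 1 hold.*

*(a) The sup-norms of $\hat d_n-d_n^*$, $\check d_n-\check d_n^*$ and $\hat\rho_n-\rho_n$ are $O_{\mathbb P}(v_nn^{-\kappa})$.*

*(b) There are centered Gaussian processes $\xi_n$ and $\check\xi_n$, not depending on $\mu$, such that, uniformly in $s$,*
$$d_n^*=d_n^\circ+\tau_n^*\xi_n+O(v_nn^{-\kappa}),\qquad\check d_n^*=d+v_n\check\xi_n+O(v_n).$$
*Their variances are $1+O(n^{-\kappa})$ and $O(1)$. Values of $\xi_n$ at points with mutual distances at least $w_n$ are independent.*

*(c) For a deterministic interval $I\subset[0,1]$ of length $|I|\ge b_n$, let $u_n(I)=\{2\log(|I|b_n^{-1}\log^Cn)\}^{1/2}$. For a suitable $C$, uniformly in $I$,*
$$\sup_{I\cap\mathcal I_n}|\xi_n|\le u_n(I)+o_{\mathbb P}(1),\qquad\sup_I|\check\xi_n|=O_{\mathbb P}(u_n(I)).$$

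*Proof.* All bandwidths agree with $b_n$ up to powers of $\log n$, and $v_n=(nb_n^{2k+1})^{-1/2}$.

*Deterministic part.* By (4), replacing $\mu(\lceil nu\rceil/n)$ by $\mu(u)$ changes the estimators by $O(b_n^{-k}n^{-1}\log^Cn)=O(v_nn^{-\kappa})$. Let $E_s$ be the remainder of the Taylor expansion of $\mu$ of order $\ell$ at $s$. Then $|E_s(u)|\le L|u|^\beta$ and, almost everywhere, $|E_s'(u)|\le L|u|^{\beta-1}$. By the moment conditions,
$$h^{-k}\int K(x)\mu(s+hx)\,dx=d(s)+h^{-k}\int K(x)E_s(hx)\,dx.$$
A relative change of $h$ by $O(n^{-\kappa})$ therefore changes this quantity by $O(v_nn^{-\kappa}\log^Cn)$. The same expansion with $Q$ shows that $\check d_n^*$ has bias $O(v_n)$.

*Stochastic part.* Let $W(u)=\sqrt n\int_0^u\sigma(\lceil nt\rceil/n)V_{\lceil nt\rceil}\,dt$. The signed measure $dK$, including its atoms at $\pm A$, has mass zero and total variation $O(A)$. By partial integration, the Gaussian noise at bandwidth $h$ is $(nh^{2k+1})^{-1/2}N(s,h)$, where
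$$N(s,h)=-h^{-1/2}\int\{W(s+hx)-W(s)\}\,dK(x).$$
Using the original errors changes $W$ uniformly by $O_{\mathbb P}(n^{\zeta-1/2})=O_{\mathbb P}(b_n^{1/2}n^{-\kappa})$. It thus changes $N$ by $O_{\mathbb P}(n^{-\kappa})$.

A Gaussian union bound over pairs of design points, followed by linear interpolation, shows that $|W(u)-W(u')|\le C(|u-u'|\log n)^{1/2}$ for all $u,u'$, with probability tending to one. On this event, for $1/2\le h'/h\le2$,
$$|N(s,h)|\le\log^Cn,\qquad|N(s,h)-N(s',h')|\le\Big(\frac{|s-s'|+|h-h'|}{h}\Big)^{1/2}\log^Cn.\tag{9}$$
The same bounds hold for the kernel $Q\mathbf 1_{[0,1]}$ on each half of $[0,1]$. Proposition 3 gives $\hat h_n/h_n=1+O_{\mathbb P}(n^{-\kappa})$ uniformly, and (a) follows.

Set $\xi_n(s)=N(s,h_n(s))/(\sigma(s)\|K\|_2)$, and let $v_n\check\xi_n$ be the noise in $\check d_n^*$. The sets $\Gamma_i=\{x:\lceil n(s+hx)\rceil=i\}$ are intervals of length $1/(nh)$, and
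$$\operatorname{Var}N(s,h)=nh\sum_i\sigma^2(i/n)\Big(\int_{\Gamma_i}K\Big)^2=\sigma^2(s)\|K\|_2^2+O\Big(Ah+\frac A{nh}\Big).$$
The computation for $Q$ is the same. Moreover, $\xi_n(s)$ involves only those $V_i$ with $|i/n-s|<w_n/2$. This proves (b).

By (9), replacing the suprema in (c) by maxima over a grid with mesh of order $b_n/\log^Cn$ costs $o_{\mathbb P}(1)$ if $C$ is large. The largest absolute value of $M\to\infty$ standard normal variables exceeds $\sqrt{2\log M}$ with probability $O((\log M)^{-1/2})$, whatever their dependence. Together with the variance bounds, this proves (c). ∎

We record three consequences. Since $u_n([0,1])=a_n+o(1)$, (7) yields
$$|d_n^*-d_n^\circ|\le q_A\rho_n+o_{\mathbb P}(\tau_n)\quad\text{uniformly on }\mathcal I_n.\tag{10}$$
For deterministic intervals $I$ of length at most $b_n\log^Cn$,
$$\sup_I\big(|\check d_n^*-d|+|\check d_n-d|\big)=O_{\mathbb P}\big(v_n\sqrt{\log\log n}\big)=o_{\mathbb P}(\eta_n).\tag{11}$$
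Finally, let $T_n^*(c;\eta)$ be the statistic built from $d_n^*$, $\check d_n^*$, $\rho_n$ and $\tau_n$, with $\eta$ in place of $\eta_n$. With probability tending to one, $\mathcal S_n(c)$ lies between its Gaussian versions for $\eta_n/2$ and $2\eta_n$. Also, $|\hat d_n|+B_0\hat\rho_n+x\hat\tau_n$ differs from its Gaussian version by $o_{\mathbb P}(\tau_n)$. Hence, for fixed $x$ and $\epsilon>0$, with probability tending to one and simultaneously for all $c$,
$$T_n^*(c;2\eta_n)>x+\epsilon\ \Longrightarrow\ T_n(c)>x\ \Longrightarrow\ T_n^*(c;\eta_n/2)>x-\epsilon.\tag{12}$$

**Lemma 2.** *(a) A closed set $Z\subset[0,1]$ that meets every window has a subset of at most $J$ points with the same property.*

*(b) There are disjoint open intervals $U_1,\dots,U_J\subset[0,1]$ with two properties. Every set that meets all of them meets every window. For each $j$, some window is disjoint from $\bigcup_{i\ne j}U_i$.*

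*Proof.* The case $\delta=1$ is trivial. Otherwise let $m=\lceil1/\delta\rceil-1$, so that $J=2m$ and $1-\delta\le m\delta<1$.

(a) Put $s_0=0$. As long as $s_j<1-\delta$, let $s_{j+1}=\max(Z\cap[s_j,s_j+\delta])$. All windows starting slightly to the right of $s_j$ meet the closed set $Z$, so $s_{j+1}>s_j$. By maximality, $s_{j+2}>s_j+\delta$ whenever $s_{j+2}$ is defined. If $s_{2m}$ is defined, it therefore exceeds $m\delta\ge1-\delta$. So the recursion stops after at most $2m$ steps. A window $[t,t+\delta]$ contains the first $s_j$ with $j\ge1$ and $s_j\ge t$.

(b) Divide $[0,1]$ into $2m+1$ pieces of alternating lengths $a,b,a,\dots,b,a$, where $(m+1)a+mb=1$. For $b=\delta$ we have $0<a\le\delta/2$. For $b$ slightly below $\delta$, we thus have $a,b<\delta<a+b$. Sufficiently small neighborhoods of the $2m$ division points have both properties. ∎

**Lemma 3.** *Let $z_n\to z\in(0,\infty)$. For a suitable $C$, put $t_n=b_n\log^Cn$ and call $((i-1)t_n,it_n)$, $1\le i\le1/t_n$, the $i$-th cell. For large $n$, there are a function $\mu_0$ and functions $\phi_i$ supported in the $i$-th cell with the following properties.*

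*(a) For every index set $S$, the function $\mu_S=\mu_0+\sum_{i\in S}\phi_i$ lies in $\mathcal H_n$.*

*(b) Its signal $d_S$ is at least $\Delta$ at the midpoint $u_i$ of every cell $i\in S$. Outside these cells, $|d_S|\le\Delta-z_n\rho_n$.*

*(c) Uniformly in $i$,*
$$\lambda_i:=\Big(\sum_{l=1}^n\frac{\phi_i^2(l/n)}{\sigma^2(l/n)}\Big)^{1/2}=a_nz_n^{1/q}+o(1).$$

*Proof.* The function $\rho_n$ is a multiple of $\sigma^q$, which is Lipschitz. Extend $\sigma^q$ by constants, mollify it at scale $1/\log n$ and add $C/\log n$. After rescaling, this gives a function $\bar\rho$ with
$$z_n\rho_n\le\bar\rho\le(1+C/\log n)z_n\rho_n,\qquad[\bar\rho]_\gamma\le v_n\log^Cn.$$
Let $L'=L(1-1/\log n)$, define $h_i$ by $L'h_i^\gamma=\bar\rho(u_i)$, and take $G$ and $\psi$ from Proposition 1. Set
$$d_0(u)=\Delta-\bar\rho(u)+\sum_iL'h_i^\gamma\,G\Big(\frac{u-u_i}{h_i}\Big),\qquad\phi_i(u)=L'h_i^\beta\,\psi\Big(\frac{u-u_i}{h_i}\Big).$$
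Let $\mu_0$ be the $k$-fold integral of $d_0$ starting from zero.

Then $d_S=\Delta-\bar\rho+\sum_iF_i$, where $F_i$ is a rescaled copy of $G$ or of $G+\psi^{(k)}$. Each $F_i$ satisfies $[F_i]_\gamma\le L'$. It vanishes outside an interval centered at $u_i$ of a common length $D\le b_n\log^Cn$. In particular, $|F_i^{(\ell-k)}|\le L'D^\theta$.

Choose $t_n\ge(1+2^{1/\theta})D$. For $u$ and $u'$ in two different such intervals, the increment of $\sum_iF_i^{(\ell-k)}$ is at most $2L'D^\theta\le L'|u-u'|^\theta$. For all other pairs, at most one summand contributes. Hence $[d_S]_\gamma\le L'+[\bar\rho]_\gamma\le L$. Moreover, $\|d_S-\Delta\|_\infty\le v_n\log^Cn\to0$. Thus $d_S>0$ and $\|\mu_S\|_\infty\le\|d_S\|_\infty\le R$, which proves (a).

Part (b) follows from $G\le0$ and $G(0)+\psi^{(k)}(0)\ge1$. For (c), note that $\psi$ is bounded and Lipschitz by (4). A Riemann sum approximation gives
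$$\lambda_i^2=\frac{nL'^2h_i^{2\beta+1}\|\psi\|_2^2}{\sigma^2(u_i)}\big(1+O(n^{-\kappa})\big)=a_n^2z_n^{2/q}\big(1+O(1/\log n)\big).\qquad∎$$

**Proof of Theorem 1.** Let $c=d_\infty$. The closed set $\{|d|\ge c\}$ meets every window. Let $P$ be a subset as in Lemma 2(a), and put
$$P'=\{p\in P\cap\mathcal I_n:\ P\cap[p-w_n,p)=\emptyset\}.$$
This deterministic set has at most $J$ points, whose mutual distances exceed $w_n$.

By (11), with probability tending to one, all points of $P$ are doubtful for $T_n^*(c;\eta_n/2)$. On this event, let $I$ be an eligible window and let $p$ be the leftmost point of $P\cap I$. Then $p$ lies in the core of $I$, so $[p-w_n,p)\subset I$ and $p\in P'$.

Choose signs $\iota_p\in\{-1,1\}$ with $\iota_pd(p)=|d(p)|$. By (8) and Lemma 1(b),
$$|d_n^*(p)|\ge c-B_0\rho_n(p)+\tau_n^*(p)\,\iota_p\xi_n(p)-o(\tau_n(p)).$$
With (7), we obtain on the same event
$$T_n^*(c;\eta_n/2)\le\max_{p\in P'}\{-\iota_p\xi_n(p)\}+o_{\mathbb P}(1).$$
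The variables in the maximum are independent and centered normal, with variances tending to one. Using (12) and letting $\epsilon\downarrow0$ gives
$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathcal H_n}\mathbb P_\mu\big(T_n(d_\infty)\le x\big)\ge\Phi(x)^J.$$

For the converse, we use (13) below and Theorem 3, whose proofs do not rely on the present theorem. Consider the test $\varphi_n=\mathbf 1\{T_n^*(\Delta;2\eta_n)>x+\epsilon\}$ for the Gaussian data, and let $y=x+2\epsilon$. By (13), $e_1(\varphi_n,z_n(y))\to0$. Theorem 3 then gives $\liminf e_0(\varphi_n)\ge1-\Phi(x+2\epsilon)^J$. By (12), and letting $\epsilon\downarrow0$,
$$\limsup_{n\to\infty}\ \inf_{\mu\in\mathcal H_n:\,d_\infty\ge\Delta}\mathbb P_\mu\big(T_n(\Delta)\le x\big)\le\Phi(x)^J.$$
Since $T_n(\Delta)\le T_n(d_\infty)$ under $H_0$, the first infimum in the theorem is at most the second. Both therefore converge to $\Phi(x)^J$. ∎

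**Proof of Theorem 2.** For part 1, let $I$ be a window on which $|d|\le c-\rho_n-y\tau_n$. Apply (11) to the two pieces of $I$ outside its core. Since $\eta_n=o(\rho_n)$, the window is eligible for $T_n^*(c;2\eta_n)$ with probability tending to one.

Let $s$ lie in the core. Then $[s-w_n,s+w_n]\subset I$, and $\rho_n$ varies on this interval by a factor $1+O(w_n)$. By (8), (10) and (2), uniformly in such $s$,
$$\begin{aligned}|d_n^*(s)|+B_0\rho_n(s)&\le c-y\tau_n(s)+(B_0+B_1+q_A-1)\rho_n(s)+o_{\mathbb P}(\tau_n(s))\\&\le c-y\tau_n(s)+o_{\mathbb P}(\tau_n(s)).\end{aligned}$$
Consequently,
$$T_n^*(c;2\eta_n)\ge y-o_{\mathbb P}(1),\quad\text{uniformly in }c\text{ and }\mu\in\mathcal A_n(c,z_n(y)).\tag{13}$$
Part 1 follows from (12).

For part 2, consider the points of the window within distance $b_n(L\log n/c_0)^{1/\gamma}$ of $F$. There, (11) gives $|\check d_n|\le d_\infty+o_{\mathbb P}(\eta_n)$. On the rest of the window, Lemma 1 gives $|\check d_n|\le d_\infty-v_n\log n+O_{\mathbb P}(v_n\sqrt{\log n})$. With probability tending to one, the window thus has no doubtful point for $c=d_\infty+2\eta_n$. ∎

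**Proof of Theorem 3.** Apply Lemma 3 with $z_n=z_n(y)$, so that $\lambda_i=a_n+y+o(1)$. In each interval $U_l$ of Lemma 2(b), select a set $S_l$ of $M\asymp1/t_n$ cells. Then $t:=\sqrt{2\log M}=a_n+o(1)$.

Let $\mathbb P_0$ be the law of the data under $\mu_0$. Adding $\phi_i$ multiplies the likelihood by $\exp(\lambda_iZ_i-\lambda_i^2/2)$. The $Z_i$ are independent standard normal under $\mathbb P_0$, because the cells are disjoint. Hence the variables
$$\Lambda_l=\frac1M\sum_{i\in S_l}\exp\big(\lambda_iZ_i-\lambda_i^2/2\big),\qquad l=1,\dots,J,$$
are independent with mean one. We claim that
$$\Lambda_l\to p:=\Phi(-y)\quad\text{in }\mathbb P_0\text{-probability}.\tag{14}$$
Since $\mathbb P_0(\max_{i\in S_l}Z_i>t)\to0$, we may multiply each summand by $\mathbf 1\{Z_i\le t\}$. The truncated average has mean $M^{-1}\sum_{i\in S_l}\Phi(t-\lambda_i)\to p$. Its variance is at most
$$\max_i\frac{e^{\lambda_i^2}\,\Phi(t-2\lambda_i)}{M}\le\max_i\frac{e^{-(\lambda_i-t)^2}}{2\lambda_i-t}\to0.$$
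This proves (14).

Now draw one index from each $S_l$, uniformly and independently, and let $S$ be the resulting set. By Lemmas 2(b) and 3, $\mu_S$ satisfies $H_0$. The mixture has density $\prod_l\Lambda_l$ with respect to $\mathbb P_0$. If the index from $S_m$ is omitted, the mean lies in $\mathcal A_n(\Delta,z_n(y))$, and the density is $\prod_{l\ne m}\Lambda_l$.

We have $0\le\Lambda_l-(\Lambda_l-p)_+\le p$. Replacing the first $j$ factors one at a time therefore gives
$$\prod_{l=1}^J\Lambda_l\le\prod_{l\le j}(\Lambda_l-p)_+\prod_{l>j}\Lambda_l+p\sum_{m=1}^j\prod_{l\ne m}\Lambda_l.$$
Multiply by $1-\varphi_n$ and take expectations under $\mathbb P_0$. This yields
$$1-e_0(\varphi_n)\le\prod_{l\le j}\mathbb E_0(\Lambda_l-p)_++jp\,e_1(\varphi_n,z_n(y)).$$
By (14) and bounded convergence, $\mathbb E_0(\Lambda_l-p)_+=1-\mathbb E_0\min(\Lambda_l,p)\to\Phi(y)$. ∎

**Proof of Corollary 1.** Size and power follow from Theorems 1 and 2. For $y<x_\alpha$, Theorem 3 with $j=J$ gives
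$$\liminf_{n\to\infty}e_1(\varphi_n,z_n(y))\ge\frac{1-\alpha-\Phi(y)^J}{J\Phi(-y)}>0,$$
which is part 1.

The risk $\mathcal R_n(z)$ is nonincreasing in $z$. For $z<1$, Theorem 3 with $j=1$ thus gives $\liminf\mathcal R_n(z)\ge\Phi(-y)$ for every $y$. For $z>1$, Theorems 1 and 2 give $\limsup\mathcal R_n(z)\le1-\Phi(x)^J$ for every $x$. This proves part 2.

In part 3, the lower bound is Theorem 3 with $j=J$. The upper bound follows from Theorems 1 and 2 by letting $x\uparrow y$. ∎

**Proof of Proposition 4.** Let $\tilde d_n$ be the estimator of either paper, $\tilde h_n$ its bandwidth and $\tilde r_n=(n\tilde h_n^{2k+1})^{1/2}$ its pointwise rate. Assumption 5 of Heinrichs (2026a) and Assumption 4 of Heinrichs (2026b) each imply $n\tilde h_n^7\log n\to0$. Since $L=O(\log n)$, we have $h_n\ge\kappa(n\log n)^{-1/7}$. Therefore
$$\tilde r_n(\Delta_n-d_\infty)=O\Big(a_n\big(\tilde h_n/\min_sh_n(s)\big)^{k+1/2}\Big)=o\big(\sqrt{\log n}\big).\tag{15}$$

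For part 1, the statistic is
$$\tilde T_n(c)=\tilde a_n\Big\{\frac{\tilde r_n(c-\tilde d_{n,\infty})}{\|K^*\|_2\,\hat\sigma_{\max}}-\tilde a_n\Big\}.$$
Here $\tilde d_{n,\infty}$ is the plug-in estimator over windows in $[\tilde h_n,1-\tilde h_n]$, and the denominator is bounded away from zero in probability. By Assumption 5 and Propositions 7 and 8 of Heinrichs (2026a), the centering satisfies $\tilde a_n\ge\kappa\sqrt{\log n}$ with probability tending to one. With the finite set $P$ from the proof of Theorem 1,
$$d_\infty-\tilde d_{n,\infty}\le\max_{p\in P\cap(0,1)}|\tilde d_n(p)-d(p)|=O_{\mathbb P}(1/\tilde r_n).$$
By (15), the first term in braces is at most $o_{\mathbb P}(\sqrt{\log n})$ for $c=\Delta_n$ and for $c=d_\infty$. This proves part 1.

For part 2, display (5) of Heinrichs (2026b) states that the studentized version of $|\tilde d_n(s)|-d_\infty$ equals a centered Gaussian process, up to a uniform $o_{\mathbb P}(1)$ term. This process has unit variance and is independent at distances greater than $\tilde h_n$. Every window under consideration contains one of the finitely many intervals $[j\delta/2,(j+1)\delta/2]$ with $j\ge1$. Each of these carries at least $n^\kappa$ independent values, whose maximum exceeds $\kappa\sqrt{\log n}$ with probability tending to one. The claim follows from (15). ∎

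### 5.3 Proofs of Section 4

**Proof of Theorem 4.** Fix $x>0$. Reject if $|\check d_n(s)|\le\Delta-\eta_n$ for some $s\notin\mathcal I_n$, or if
$$|\hat d_n(s)|<\Delta-(1-B_0)\hat\rho_n(s)-x\hat\tau_n(s)\quad\text{for some }s\in\mathcal I_n.\tag{16}$$
Under $H_0$, the signal has constant sign and $|d|\ge\Delta$ everywhere. By (8), (10) and (2),
$$|d_n^*|\ge\Delta-(B_1+q_A)\rho_n-o_{\mathbb P}(\tau_n)\ge\Delta-(1-B_0)\rho_n-o_{\mathbb P}(\tau_n)$$
on $\mathcal I_n$. With Lemma 1(a) and (11), the size tends to zero.

Now suppose that $|d(s)|\le\Delta-\rho_n(s)-y\tau_n(s)$ at some point $s$. If $s\notin\mathcal I_n$, then (11) gives rejection with probability tending to one. Otherwise, (8) gives $|d_n^\circ(s)|\le\Delta-(1-B_0)\rho_n(s)-y\tau_n(s)$. Since $\Delta/\tau_n\to\infty$, only the tail of $\xi_n(s)$ in the direction of $d_n^\circ(s)$ matters. So the inequality in (16) fails at $s$ with probability at most $\Phi(x-y)+o(1)$. Letting $x\downarrow0$ proves the upper bound.

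For the lower bound, use the construction of Lemma 3 with $z_n=z_n(y)$, and consider the signals $2\Delta-\bar\rho-d_S=\Delta-\sum_iF_i$. By the proof of that lemma, their $k$-fold integrals lie in $\mathcal H_n$. The choice $S=\emptyset$ satisfies $H_0$, and each singleton $S$ gives a member of $\mathcal A_n(\Delta,z_n(y))$. As in (14), the likelihood ratio $\Lambda$ of the uniform mixture over singletons tends to $\Phi(-y)$ in probability under the law $\mathbb P_0$ for $S=\emptyset$. Hence $\mathcal R_n(z_n(y))\ge\mathbb E_0\min(1,\Lambda)\to\Phi(-y)$. ∎

**Proof of Theorem 5.** *Lower bound.* By monotonicity of the risk, we may assume that $z^{1/q}=\sqrt{1-\vartheta}+u$ with $0<u<\sqrt\vartheta$. Let $N+1=\lceil3/(2\delta)\rceil$. For $l=1,\dots,N$, let $U_l$ be the open interval of length $\delta/5$ centered at $l/(N+1)$. Since $2/3+1/5<1<4/3-1/5$, these intervals have both properties in Lemma 2(b) for large $n$.

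Apply Lemma 3 with $z_n=z$, and define $\Lambda_l$ as before from $M\asymp\delta/t_n$ cells in $U_l$. Then
$$N\asymp e^{\vartheta a_n^2/2},\qquad\sqrt{2\log M}=\sqrt{1-\vartheta}\,a_n+o(1),\qquad\lambda_i=(\sqrt{1-\vartheta}+u)a_n+o(1).$$
The largest $Z_i$ in $U_l$ is $(\sqrt{1-\vartheta}+o_{\mathbb P}(1))a_n$. Keeping only this summand gives $\log\Lambda_l\ge-(u^2/2+o_{\mathbb P}(1))a_n^2$. Fix $u'\in(u,\sqrt\vartheta)$ and put $p_n=\exp(-u'^2a_n^2/2)$. Then $\min_l\mathbb P_0(\Lambda_l\ge p_n)\to1$ and $Np_n\to\infty$.

Let $\mathbb Q$ be the null mixture, with density $\prod_l\Lambda_l$. Under $\mathbb Q$, the variables $Y_l=\mathbf 1\{\Lambda_l\ge p_n\}/\Lambda_l$ are independent. Their means are $\mathbb P_0(\Lambda_l\ge p_n)$, and their second moments are at most $1/p_n$. By Chebyshev's inequality, their average $\bar Y$ tends to one in $\mathbb Q$-probability.

Omitting the index from a uniformly chosen $U_l$ gives a mixture over $\mathcal A_n(\Delta,z)$. Its density with respect to $\mathbb Q$ is $N^{-1}\sum_l1/\Lambda_l\ge\bar Y$. Thus $\mathcal R_n(z)\ge\mathbb E_{\mathbb Q}\min(1,\bar Y)\to1$.

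*Upper bound.* Let $\gamma>2$ and $[f]_\beta\le1$ on $[-A,A]$. Then $f^{(k)}$ is twice continuously differentiable. For suitable $c_1,c_2$, the $k$-th derivative of $g=-f+c_1x^{k+1}-c_2x^{k+2}$ is therefore maximal at zero. Since $k+2\le\ell$, we have $[g]_\beta\le1$ and $\langle K,g\rangle=-\langle K,f\rangle$. Hence $B_0\le B_1$, and (2) gives
$$2B_0+q_A\le1.\tag{17}$$

Replace $a_n$ by $a_n'=(\sqrt\vartheta+\sqrt{1-\vartheta})a_n$ in the bandwidth, and mark the resulting quantities by a prime. Then $\rho_n'=z_*\rho_n$ and $\tau_n'=q\rho_n'/a_n'$. Lemma 1 and (8) remain valid with the same proofs. Fix $\epsilon>0$. Reject if there is a window $I$ such that $|\check d_n|\le\Delta-\eta_n$ on $I\setminus\mathcal I_n$ and
$$|\hat d_n'|+B_0\hat\rho_n'+(\sqrt\vartheta+\epsilon)a_n\hat\tau_n'<\Delta\quad\text{on }I\cap\mathcal I_n.\tag{18}$$

Under $H_0$, Lemma 2(a) gives at most $2/\delta$ points with $|d|\ge\Delta$ that meet every window. Over those in $\mathcal I_n$, a union bound gives $\max|\xi_n'|\le\sqrt\vartheta\,a_n+o_{\mathbb P}(1)$. By (8), they all violate (18) with probability tending to one. By (11), those outside $\mathcal I_n$ violate the condition on $\check d_n$ with probability tending to one. So the size tends to zero.

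Under the alternative, let $I$ be a window on which $|d|\le\Delta-z\rho_n$. By (11), the condition on $\check d_n$ holds with probability tending to one. Lemma 1(c) gives $\sup_{I\cap\mathcal I_n}|\xi_n'|\le\sqrt{1-\vartheta}\,a_n+o_{\mathbb P}(1)$. By (8) and (17), the left-hand side of (18) is at most
$$\Delta-z\rho_n+\big(2B_0+q_A+\epsilon+o_{\mathbb P}(1)\big)\rho_n'\le\Delta-\big\{z-(1+\epsilon)z_*-o_{\mathbb P}(1)\big\}\rho_n.$$
For $z>z_*$ and small $\epsilon$, the test therefore rejects with probability tending to one. ∎

## References

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86, 2018.

A. Bücher, H. Dette and F. Heinrichs. Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. *Annals of Statistics*, 49, 2021.

M. V. Burnashev and I. A. Begmatov. On a problem of detecting a signal that leads to stable distributions. *Theory of Probability and its Applications*, 35, 1990.

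C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 46, 2018.

T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 32, 2004.

H. Dette and W. Wu. Detecting relevant changes in the mean of nonstationary processes: a mass excess approach. *Annals of Statistics*, 47, 2019.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

F. Heinrichs. Testing for stable intervals in non-stationary time series. arXiv:2608.24194, 2026a.

F. Heinrichs. Sequential detection of stable intervals and relevant changes in nonstationary time series. arXiv:2612.01962, 2026b.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to an exact constant. *Theory of Probability and its Applications*, 38, 1993.

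O. V. Lepski. Estimation of the maximum of a nonparametric signal to within a constant. *Theory of Probability and its Applications*, 38, 1993.

O. V. Lepski and A. B. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields*, 117, 2000.

F. Mies and A. Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli*, 29, 2023. arXiv:2203.03237.
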